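# A Proof by Filling Tanks of the Optimality of Spiess's Transit Assignment Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the algorithm of Spiess finds an optimal strategy in a transit network and solves the associated linear program. The model is his: link times are constant and non-negative, the expected wait is the inverse of the combined frequency, and boarding probabilities are proportional to frequencies. We observe that the algorithm simulates the filling of water tanks placed at the nodes. The labels are the times at which the tanks become full, and the amounts of water poured certify optimality. The proof uses no theorem of linear or dynamic programming. It also covers links without waiting, for which the original report omits the proof.

## Résumé

Nous donnons une courte preuve de l'optimalité de l'algorithme de Spiess, dans le modèle à fréquences combinées et à temps de parcours constants et non négatifs. L'algorithme simule le remplissage de réservoirs placés aux nœuds, et les quantités d'eau versées certifient l'optimalité. Les liens sans attente sont admis.

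## 1. Introduction

The aim of this paper is to simplify the proof of the main result of Spiess [11, Sections 4 and 5], later published by Spiess and Florian [12]. It concerns networks with constant link times in which waiting is governed by combined frequencies. It states that the choice of an optimal strategy reduces to a linear program of the size of the network, and that a label setting algorithm solves both problems in $O(m\log m)$ operations, where $m$ is the number of links. The other models of [11], with general waiting times or congestion, are not considered here.

We know of two approaches to this result. The first is that of [11]. It examines the extreme points of the linear program, derives inequalities between temporary and final labels, constructs dual variables from the label recursion, and applies complementary slackness. The second is dynamic programming (see Nguyen and Pallottino [9], Cominetti and Correa [4]). It characterizes the optimal times by Bellman equations, solves the choice at each node by the common lines rule of Chriqui and Robillard [3], and then shows that labels may be fixed in increasing order.

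We start instead from a process that involves no optimization: tanks are filled by taps, and each full tank causes other taps to open. The relations needed for optimality hold by the definition of this process. It remains only to check that the label update predicts when a tank will be full.

The ingredients have precedents. Dasgupta, Papadimitriou and Vazirani [5, Section 4.4] explain Dijkstra's algorithm as a simulation of alarm clocks. Jain and Vazirani [7] let dual contributions grow with time until they reach a threshold. A tank behaves like a spiking neuron with linear response (Maass [8]). For zero link times and finite frequencies, the filling times solve a graph eikonal equation, studied by Calder and Ettehad [1] and related to front propagation by Dunbar, Elliott and Kreusser [6]. Our closing inequality is weak duality for the program of [11], with rescaled multipliers. Related forms are the gap function of Cepeda, Cominetti and Florian [2] and the delay game of Schmöcker et al. [10]. Our contribution is to use the filling process in place of the analysis of the transit algorithm, which we have not seen done before.

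Section 2 states the model, and Section 3 the algorithm and the theorem. Section 4 contains the entire proof. Section 5 compares it with the earlier ones.

## 2. The Model

Let $G=(I,L)$ be a finite directed network with $m$ links and a destination $r$ that can be reached from every node. Let $L_i^+$ and $L_i^-$ be the sets of links leaving and entering node $i$. A link $l=(i,j)$ has a time $t_l\ge0$ and a frequency $f_l\in(0,\infty]$. The value $f_l=\infty$ means that there is no waiting, and we set $x/\infty=0$ for finite $x$. The demand from node $i\ne r$ is $g_i\ge0$, and $g_r=-\sum_{i\ne r}g_i$.

A *strategy* is a set of links $A\subseteq L$. It is *feasible* if it has no cycle and contains a path from every node to $r$. Let $F_i$ be the sum of the frequencies of the links of $A$ that leave $i$. A traveler at $i$ waits $1/F_i$ on average and takes such a link $l$ with probability $f_l/F_i$. If $F_i=\infty$, the traveler leaves at once by a link without waiting. A constant factor in the waiting time can be absorbed by scaling the frequencies.

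Let $v_l$ be the volume on link $l$ and $w_i$ the total waiting time at node $i$. These satisfy

$$\sum_{l\in L_i^+}v_l-\sum_{l\in L_i^-}v_l=g_i\quad(i\in I),\qquad v\ge0,\quad w\ge0. \tag{1}$$

If $V_i$ travelers leave $i$ and $F_i$ is finite, the boarding rule reads $w_i=V_i/F_i$ and $v_l=f_lw_i$. The first equation follows from the second by summation. If $F_i=\infty$, then $w_i=0$ and the links of finite frequency leaving $i$ are unused. Both cases are expressed by

$$v_l/f_l=w_i\quad\text{for }l=(i,j)\in A,\qquad v_l=0\quad\text{for }l\notin A. \tag{2}$$

The optimal strategy problem, in the variables $(A,v,w)$, is

$$\text{Min}\ \sum_{l\in L}t_lv_l+\sum_{i\in I}w_i\quad\text{subject to (1) and (2).} \tag{P1}$$

Strategies with cycles are allowed to compete in P1. Condition (2) implies

$$v_l/f_l\le w_i\qquad\text{for }l=(i,j)\in L, \tag{3}$$

so P1 has the linear relaxation

$$\text{Min}\ \sum_{l\in L}t_lv_l+\sum_{i\in I}w_i\quad\text{subject to (1) and (3).} \tag{P2}$$

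We shall also solve the dual problem

$$\text{Max}\ \sum_{i\in I}g_iu_i \tag{P3}$$

subject to

$$u_i\le u_j+t_l+p_l/f_l\qquad\text{for }l=(i,j)\in L, \tag{4}$$

$$\sum_{l\in L_i^+}p_l\le1\quad(i\in I),\qquad p\ge0. \tag{5}$$

In the numbering of [11], and with links without waiting admitted, P1 is problem P4 (or P5), P2 is P6, and P3 is P7. The multipliers used there are $m_l=p_l/f_l$.

## 3. The Algorithm

The algorithm of [11] is as follows.

**Part 1: Find the strategy.**

1.1 Set $u_r:=0$ and $u_i:=\infty$ for $i\neq r$. Set all $F_i:=0$, $S:=L$ and $A:=\emptyset$.

1.2 If $S=\emptyset$, go to Part 2. Otherwise remove from $S$ a link $l=(i,j)$ for which $k:=u_j+t_l$ is least, breaking ties arbitrarily.

1.3 If $u_i>k$, set
$$u_i:=\frac{F_iu_i+f_lk}{F_i+f_l},\qquad F_i:=F_i+f_l,\qquad A:=A\cup\{l\}.$$
Here $F_iu_i$ is read as $1$ when $F_i=0$, and the fraction is read as $k$ when $f_l=\infty$. Whether or not $l$ was added, return to 1.2.

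**Part 2: Assign the demand.**

2.1 Set $V_i:=g_i$ for all nodes and $v_l:=0$ for all links.

2.2 For each $l=(i,j)\in A$, in the reverse of the order of selection, set $v_l:=(f_l/F_i)V_i$ and $V_j:=V_j+v_l$. Here $\infty/\infty=1$.

2.3 Set $w_i:=V_i/F_i$ for $i\ne r$, and $w_r:=0$.

Two details deserve mention. First, when a link without waiting is accepted, [11] discards the links accepted earlier at the same node. They receive no volume in step 2.2, so it makes no difference whether they are kept.

Second, the test in step 1.3 is strict, as in the explanation and the proof in [11], although the listing there shows $\ge$. Strictness is needed. On the links $(a,r),(b,r),(a,b),(b,a)$, all with time $0$ and frequency $1$, the weak test accepts a cycle.

**Theorem (Spiess):** *Under the assumptions of Section 2, the algorithm returns a feasible strategy $A$ such that $(A,v,w)$ is optimal for P1 and $(v,w)$ is optimal for P2. The labels $u$, with a suitable $p$, are optimal for P3. All three problems have the value $\sum_i g_iu_i$, and $u_i$ is the least expected travel time from $i$ to $r$. The algorithm can be carried out in $O(m\log m)$ operations.*

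## 4. Filling the Tanks

Place a tank of capacity $1$ at every node. At time $0$, tank $r$ is full and the others are empty. Each link $l=(i,j)$ is a tap above tank $i$, and obeys the following rule:

> The tap opens $t_l$ time units after tank $j$ has become full. It then pours at rate $f_l$ for as long as tank $i$ is not full.

A tap of infinite rate fills its tank at once. Taps that are due at the same instant are opened one after another, in any order. There are at most $m$ openings, and between two of them each tank fills at a constant rate until it is full, so the process is well defined. Every tank becomes full, by induction on the number of links in a path to $r$. Hence every tap opens.

Let $\tau_i$ be the time at which tank $i$ becomes full, and $p_l$ the amount poured by tap $l$. Call a tap *active* if its tank is not yet full when it opens. We read off three facts. Each empty tank receives one unit of water:

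$$\sum_{l\in L_i^+}p_l=1\quad(i\ne r),\qquad \sum_{l\in L_r^+}p_l=0. \tag{6}$$

Tap $l=(i,j)$ opens at time $\tau_j+t_l$ and pours for a duration $p_l/f_l$:

$$\begin{aligned}&\tau_i=\tau_j+t_l+p_l/f_l&&\text{if $l$ is active,}\\&\tau_i\le\tau_j+t_l\ \text{ and }\ p_l=0&&\text{otherwise.}\end{aligned} \tag{7}$$

Finally, the active taps of $L_i^+$ open before tank $i$ is full, while the taps of $L_i^-$ cannot open until it is full:

$$\text{every active tap of }L_i^+\text{ is opened before every tap of }L_i^-. \tag{8}$$

**Proposition 1:** *If simultaneous openings are ordered suitably, Part 1 selects the links in the order in which the taps open. It ends with $u=\tau$ and with $A$ equal to the set of active taps.*

**Proof:** We match each pass through steps 1.2 and 1.3 with one opening, and maintain the following invariant:

> $S$ is the set of closed taps, and $A$ is the set of active taps opened so far. The label $u_i$ is the time at which tank $i$ became full, or will become full if no further tap opens ($\infty$ if never).

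This holds after step 1.1. By construction, $F_i$ is always the total rate of the taps of $A$ above tank $i$.

Suppose that the invariant holds and $S\ne\emptyset$. As long as no further tap opens, each closed tap $l=(i,j)$ is due at time $u_j+t_l$. The tap chosen in step 1.2 is due first. We may therefore take it as the next to open, and it opens at time $k$.

If $u_i\le k$, its tank is already full. The tap is not active and no label needs to change.

If $u_i>k$, the tap is active. The room left in tank $i$ is $\rho=F_i(u_i-k)$, or $\rho=1$ if $F_i=0$. This room is now filled at rate $F_i+f_l$, so the predicted filling time becomes

$$k+\frac{\rho}{F_i+f_l}.$$

This is the value assigned in step 1.3, including the cases $F_i=0$ and $f_l=\infty$. The inflow of every other tank is unchanged, so the invariant is preserved. When $S=\emptyset$, it gives the proposition. □

As an illustration, take node Y in the example of [11]. A tap of rate $1/15$ opens at time $4$, and a tap of rate $1/3$ opens at time $10$. The room then left is $3/5$ and the total rate is $2/5$. The tank is full at time $11.5$, which is the label found there.

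**Proposition 2:** *The strategy $A$ is feasible, and the output $(A,v,w)$ satisfies (1) and (2).*

**Proof:** By (8), each link of a walk in $A$ was opened later than the link that follows it, so $A$ has no cycle. Every node $i\ne r$ has an active tap by (6). Following links of $A$ therefore always leads to $r$.

Let $i\neq r$. By (8) again, step 2.2 loads all links of $A$ entering $i$ before any that leaves $i$. The volume it distributes is thus $V_i=g_i+\sum_{l\in L_i^-}v_l$. At most one active tap above tank $i$ has infinite rate, since such a tap fills the tank. Hence the fractions $f_l/F_i$ sum to $1$. This gives conservation of flow at every $i\ne r$, and at $r$ by summation. All $v_l$ and $w_i$ are non-negative by construction.

For $l=(i,j)\in A$ we have $v_l/f_l=V_i/F_i=w_i$, all three being $0$ if $F_i=\infty$. The other links receive no volume. □

**Proposition 3:** *The output $(A,v,w)$ is optimal for P1, $(v,w)$ is optimal for P2, and $(\tau,p)$ is optimal for P3. The three values are equal.*

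**Proof:** Take any $(v,w)$ feasible for P2 and any $(u,p)$ feasible for P3. Applying (5), (3), (4) and (1) in turn, with $l=(i,j)$ in the sums over links, we obtain

$$\sum_l t_lv_l+\sum_i w_i\ \ge\ \sum_l(t_lv_l+p_lw_i)\ \ge\ \sum_l\Bigl(t_l+\frac{p_l}{f_l}\Bigr)v_l\ \ge\ \sum_l(u_i-u_j)v_l\ =\ \sum_i g_iu_i. \tag{9}$$

Now let $(v,w)$ be the output of the algorithm, let $u=\tau$, and let $p$ be the amounts poured. These are feasible by Proposition 2, (6) and (7). The first inequality in (9) is an equality by (6) and $w_r=0$. The other two are equalities term by term: for an active link by (2) and (7), and for any other link because $p_l=v_l=0$.

Both pairs are therefore optimal. Since P2 is a relaxation of P1 and $(A,v,w)$ satisfies (2), it is optimal for P1 as well. □

Part 1 does not depend on the demand, and $u_r=0$. Taking the demand to be a single trip from $i$ shows that $u_i$ is the least expected travel time from $i$, and that $A$ attains it for all origins at once.

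It remains to count operations. Sort the links entering each node by $t_l$. Keep a heap with one entry for each node $j$ that still has an entering link in $S$, with key $u_j+t_l$ for the first such link. The least entry gives the link required in step 1.2. A pass for $l=(i,j)$ affects only the entries of $i$ and $j$, so it takes $O(\log m)$ operations. There are $m$ passes, Part 2 is linear, and $|I|\le m+1$. The total is $O(m\log m)$, which completes the proof of the theorem. □

## 5. Conclusions

The analysis of the labels has been reduced to one invariant, checked by dividing the room left in a tank by its rate of inflow. Table 1 shows what becomes of the steps of the earlier proofs.

| Step in the earlier proofs | In the present proof |
|---|---|
| Links are selected in increasing order, and a label is final once used | No separate argument: the selections are events in time |
| Comparison of temporary and final labels, (30)–(32) in [11] | A tap opens either before or after its tank is full |
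| Solution of the recursion and construction of multipliers, (33)–(36) in [11] | The multipliers are the amounts poured |
| Extreme points and complementary slackness | Line (9) |
| Bellman equations and the optimal subset of common lines | Not used |
| Links without waiting, left unproved in [11] | Taps of infinite rate, in the same argument |

*Table 1. Comparison with the earlier proofs.*

The process also gives a meaning to two features that are purely formal in [11]. The convention $0\cdot\infty=1$ in the first update of a label says that an empty tank has one unit of room. The multiplier $m_l$ is the length of time during which tap $l$ pours. When all frequencies are infinite, every tank is filled by its first tap, and we recover the alarm clock account of Dijkstra's algorithm [5].
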